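# A Direct Proof of the Slack Characterization of Proper Solutions in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dual pair of finite linear programming problems that has a proper solution. Fiestras-Janeiro, García-Jurado, and Puerto showed that this solution lexicographically maximizes the ordered vector of normalized slacks among all optimal pairs, and that an optimal pair is proper exactly when it has the same normalized slacks. We derive their theorem from the definition of proper equilibrium by means of one inequality and one convex combination. The only outside result used in the proof is the duality theorem of linear programming.

**Key Words.** Linear programming, matrix games, proper equilibria, lexicographic order.

## 1. Introduction

When a linear programming problem has several optimal solutions, it is natural to prefer those that leave the most room in the constraints. Fiestras-Janeiro, García-Jurado, and Puerto (Ref. 1) obtained a selection of this kind by applying the proper equilibrium concept of Myerson (Ref. 2) to the symmetric game of a dual pair. Their main result, Theorem 3.4 of Ref. 1, characterizes the selected solutions, when they exist, by their normalized slacks.

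The proof in Ref. 1 is the last link of a chain. It invokes the theorem of Potters and Tijs (Ref. 3) that the nucleolus of a matrix game consists of its proper equilibria. That theorem is obtained by identifying the nucleolus with the outcome of the Dresher procedure (Ref. 4), which solves a succession of auxiliary games. This outcome is identified in turn with the set of proper equilibria by van Damme (Ref. 5, Theorem 3.5.5). For related characterizations by protective and prudent strategies, see Refs. 6–7.

Part of the theorem can be reached by another route. Kambhampati (Ref. 8, Proposition 4) proves, by induction over payoff levels, that a best reply to a suitably adversarial lexicographic probability system maximizes the ordered payoff vector; he also proves a converse in the finite case. Together with the description of proper equilibria by Blume, Brandenburger, and Dekel (Ref. 9), this gives the lexicographic inequality of Ref. 1. However, as Ref. 8 notes, its criterion does not immediately place a strategy in a proper equilibrium, which the second half of the theorem requires.

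In this paper, we prove both halves directly from the sequences that define one proper equilibrium. For the inequality, we examine a single coordinate, the lowest one at which two payoff vectors differ. For the equality case, we mix the competing strategy with the given sequence and leave the opponent's sequence unchanged. The proof needs no induction, auxiliary games, or lexicographic probability systems. Nor does it use any property of the nucleolus or the existence theorem for proper equilibria.

The contribution is this short argument; the statements are known, and the ingredients have antecedents. Certifying a lexicographic optimum by weights that favor the lowest payoffs is the idea behind the Kohlberg criterion (Ref. 10) and appears also in Refs. 3 and 8. Comparing two vectors only where they differ is familiar from the discrimin order (Ref. 11) and from max-min fairness (Ref. 12). The payoff equivalence of Dresher optimal strategies belongs to the theory in Ref. 5, and mixing a strategy with a completely mixed one is a standard device for equilibrium refinements.

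Section 2 fixes the notation and proves two elementary facts, one on ordered vectors and one on slacks. Section 3 contains the argument for matrix games and deduces the main theorem. An example is given in the appendix.

## 2. Matrix Games, Ordered Vectors, and Slacks

A real $p\times q$ matrix $M$ defines a game in which player 1 chooses $\xi$ in the unit simplex $\Delta_1\subset\mathbb R^p$, player 2 chooses $\eta$ in the unit simplex $\Delta_2\subset\mathbb R^q$, and player 2 pays $\xi^tM\eta$ to player 1. We call $M^t\xi$ the payoff vector of $\xi$.

The strategy $\xi$ is a best reply to $\eta$ if $\xi^tM\eta\ge\zeta^tM\eta$ for all $\zeta\in\Delta_1$. Since $\xi^tM\eta$ is an average of the coordinates of $M\eta$, this holds if and only if $\xi_i=0$ whenever $(M\eta)_i<\max_j(M\eta)_j$.

For a vector $u$, let $\theta(u)$ list its coordinates in nondecreasing order. We write $x\succ_{\rm lex}y$ if $x\ne y$ and $x$ is larger at the first coordinate where they differ. The symbol $\succcurlyeq_{\rm lex}$ also allows equality.

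**Lemma 2.1.** Let $u,w\in\mathbb R^q$ be distinct, and let $J=\{s\mid u_s\ne w_s\}$. If
$$\min_{s\in J}w_s<\min_{s\in J}u_s,\tag{1}$$
then $\theta(u)\succ_{\rm lex}\theta(w)$.

**Proof.** Let $\tau=\min_{s\in J}w_s$. The two vectors have the same coordinates below $\tau$, and $w$ has more coordinates equal to $\tau$ than $u$ has. Hence, at the first place where the ordered vectors differ, $\theta(w)$ equals $\tau$ and $\theta(u)$ exceeds $\tau$. □

Given an $m\times n$ matrix $A$ and vectors $b\in\mathbb R^n$, $c\in\mathbb R^m$, consider the dual pair
$$\text{(P)}\quad\max\ x^tc,\qquad\text{s.t.}\quad x^tA\le b^t,\quad x\ge0,$$
$$\text{(D)}\quad\min\ y^tb,\qquad\text{s.t.}\quad Ay\ge c,\quad y\ge0.$$
The problems are called finite if both have optimal solutions. Their associated symmetric game, due to Dantzig (Ref. 13), has the matrix
$$B=\begin{bmatrix}0&-A&c\\A^t&0&-b\\-c^t&b^t&0\end{bmatrix}.$$
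To each pair $(X,Y)$ of optimal solutions, we attach a normalizing constant, a strategy, and a vector of slacks:
$$\lambda=\sum_{i=1}^mX_i+\sum_{j=1}^nY_j+1,\qquad
\sigma(X,Y)=\frac1\lambda\begin{bmatrix}X\\Y\\1\end{bmatrix},\qquad
h(X,Y)=\begin{bmatrix}b-A^tX\\AY-c\end{bmatrix}.$$
The following computation corresponds to Lemma 2.1 of Ref. 1.

**Lemma 2.2.** For every pair $(X,Y)$ of optimal solutions,
$$B^t\sigma(X,Y)=\frac1\lambda\begin{bmatrix}AY-c\\b-A^tX\\0\end{bmatrix},\qquad
\theta\big(B^t\sigma(X,Y)\big)=\begin{bmatrix}0\\\theta(h(X,Y)/\lambda)\end{bmatrix}.$$

**Proof.** Block multiplication gives the first identity, with last coordinate $(X^tc-Y^tb)/\lambda$. This is zero by the duality theorem, which states that finite dual problems have equal optimal values. The second identity follows because the slacks are nonnegative. □

## 3. Proper Equilibria and Proper Solutions

A pair $(\xi,\eta)$ is a proper equilibrium of the game with matrix $M$ if there are numbers $\epsilon_k>0$ and pairs $(\xi_k,\eta_k)\in\Delta_1\times\Delta_2$, $k\in\mathbb N$, such that:

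- (C1) all coordinates of $\xi_k$ and $\eta_k$ are positive;
- (C2) $(M\eta_k)_i<(M\eta_k)_j$ implies $(\xi_k)_i\le\epsilon_k(\xi_k)_j$;
- (C3) $(M^t\xi_k)_r<(M^t\xi_k)_s$ implies $(\eta_k)_s\le\epsilon_k(\eta_k)_r$;
- (C4) $\epsilon_k\to0$ and $(\xi_k,\eta_k)\to(\xi,\eta)$.

**Definition 3.1.** See Ref. 1. A pair $(X,Y)$ of optimal solutions is a proper solution of (P, D) if, for some $\eta$, the pair $(\sigma(X,Y),\eta)$ is a proper equilibrium of the game with matrix $B$.

The work is done in the next theorem, which holds for any matrix game.

**Theorem 3.1.** Let $(\xi,\eta)$ be a proper equilibrium of the game with matrix $M$. Let $\zeta\in\Delta_1$, and put $u=M^t\xi$ and $w=M^t\zeta$.

(i) If $w\ne u$, then $\theta(u)\succ_{\rm lex}\theta(w)$.

(ii) If $w=u$, then $(\zeta,\eta)$ is a proper equilibrium.

**Proof.** Take sequences satisfying (C1)–(C4). By (C4), after discarding finitely many terms, we may assume for every $k$ that $\epsilon_k<1$, that $(\xi_k)_i>\epsilon_k$ whenever $\xi_i>0$, and that $(M^t\xi_k)_r<(M^t\xi_k)_s$ whenever $u_r<u_s$.

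If $(M\eta_k)_i$ is not a largest coordinate of $M\eta_k$, then (C2) gives $(\xi_k)_i\le\epsilon_k$, so $\xi_i=0$. Thus,
$$\xi\text{ is a best reply to }\eta_k.\tag{2}$$
Also, by (C3),
$$u_r<u_s\quad\text{implies}\quad(\eta_k)_s\le\epsilon_k(\eta_k)_r.\tag{3}$$

(i) Let $J=\{s\mid u_s\ne w_s\}$, and choose $r\in J$ with $u_r$ least. By Lemma 2.1, it suffices to prove (1). Suppose instead that $w_s\ge u_r$ for all $s\in J$. Then $w_r>u_r$, and every $s$ in the set $L=\{s\mid w_s<u_s\}$ satisfies $u_s>w_s\ge u_r$. Using (2), dropping nonnegative terms, and then using (3), we obtain
$$\begin{aligned}
0\ge(w-u)^t\eta_k
&\ge(w_r-u_r)(\eta_k)_r-\sum_{s\in L}(u_s-w_s)(\eta_k)_s\\
&\ge(\eta_k)_r\Big[w_r-u_r-\epsilon_k\sum_{s\in L}(u_s-w_s)\Big].
\end{aligned}$$
Since $(\eta_k)_r>0$ and $\epsilon_k\to0$, the last expression is positive for large $k$, a contradiction.

(ii) Put
$$\zeta_k=(1-\epsilon_k)\zeta+\epsilon_k\xi_k.$$
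We check (C1)–(C4) for $\epsilon_k$ and $(\zeta_k,\eta_k)$, with limit $(\zeta,\eta)$. Conditions (C1) and (C4) are immediate.

Since $w=u$, (2) shows that $\zeta$ is also a best reply to $\eta_k$. Hence, if $(M\eta_k)_i<(M\eta_k)_j$, then $\zeta_i=0$ and
$$(\zeta_k)_i=\epsilon_k(\xi_k)_i\le\epsilon_k^2(\xi_k)_j\le\epsilon_k(\zeta_k)_j.$$
This proves (C2).

Finally, $M^t\zeta_k=(1-\epsilon_k)u+\epsilon_kM^t\xi_k$. Thus, $(M^t\zeta_k)_r<(M^t\zeta_k)_s$ forces either $u_r<u_s$ or $(M^t\xi_k)_r<(M^t\xi_k)_s$. The inequality $(\eta_k)_s\le\epsilon_k(\eta_k)_r$ follows from (3) in the first case, and from (C3) for the original sequences in the second. This proves (C3). □

We can now prove Theorem 3.4 of Ref. 1.

**Theorem 3.2.** Suppose that the finite dual problems P and D have a proper solution $(\tilde X,\tilde Y)$, with normalizing constant $\tilde\lambda$. Then every pair $(X,Y)$ of optimal solutions, with normalizing constant $\lambda$, satisfies
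$$\theta\big(h(\tilde X,\tilde Y)/\tilde\lambda\big)\succcurlyeq_{\rm lex}\theta\big(h(X,Y)/\lambda\big).\tag{4}$$
Furthermore, $(X,Y)$ is a proper solution if and only if
$$h(X,Y)/\lambda=h(\tilde X,\tilde Y)/\tilde\lambda.\tag{5}$$

**Proof.** Apply Theorem 3.1 with $M=B$, $\xi=\sigma(\tilde X,\tilde Y)$, and $\zeta=\sigma(X,Y)$. By Lemma 2.2, (5) is equivalent to $w=u$.

If (5) holds, then (4) is an equality, and $(X,Y)$ is proper by part (ii).

If (5) fails, then part (i) and Lemma 2.2 give (4) with strict inequality. In this case $(X,Y)$ is not proper, since otherwise we could exchange the two pairs and obtain the opposite strict inequality. □

Zero slacks come first in the ordered vector. Hence, (4) yields the interpretation given in Ref. 1: no optimal pair has fewer zero slacks than a proper solution.

**Remark 3.1.** Theorem 3.1 also recovers the theorem of Potters and Tijs, if we add the fact that every finite game has a proper equilibrium (Ref. 2). The nucleolus of the game with matrix $M$ is the set of pairs $(\zeta,\omega)$ in which $\zeta$ maximizes $\theta(M^t\zeta)$ over $\Delta_1$ and $\omega$ maximizes $\theta(-M\omega)$ over $\Delta_2$, both lexicographically.

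Exchanging the players and replacing $M$ by $-M^t$ exchanges (C2) and (C3), so Theorem 3.1 applies to either player. By part (i), every proper equilibrium lies in the nucleolus. Conversely, let $(\zeta,\omega)$ lie in the nucleolus, and take any proper equilibrium $(\xi,\eta)$. Part (i) forces $M^t\zeta=M^t\xi$, so $(\zeta,\eta)$ is proper by part (ii). The same step for player 2, starting from $(\zeta,\eta)$, shows that $(\zeta,\omega)$ is proper.

## 4. Appendix: Example

Both cases of the proof of Theorem 3.2 occur for the problem
$$\max\ x_1+x_2+x_3,\qquad\text{s.t.}\quad x_1+x_2+x_3\le1,\quad x_3\le2,\quad x\ge0.$$
Its optimal solutions are the vectors $X\ge0$ with coordinate sum 1, and its dual has the unique optimal solution $Y=(1,0)^t$. Every optimal pair has
$$\lambda=3,\qquad h(X,Y)=(0,\ 2-X_3,\ 0,\ 0,\ 0)^t.$$
For $0<\delta<1/3$, let
$$z=(1,\ 1-\delta+2\delta^2,\ \delta,\ 2-2\delta^2,\ 3\delta^2,\ 2)^t.$$
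Then
$$B^tz=-Bz=(-2\delta^2,\ -2\delta^2,\ \delta^2,\ -2\delta^2,\ 4-\delta,\ -2\delta^2)^t.$$
If both players use $z$ divided by its coordinate sum, conditions (C1)–(C3) hold with $\epsilon=3\delta$. Letting $\delta\to0$ shows that $\tilde X=(1/2,1/2,0)^t$, $\tilde Y=(1,0)^t$ is a proper solution.

By Theorem 3.2, the proper solutions are exactly the optimal pairs with $X_3=0$. For all other optimal pairs, (4) is strict.

## References

1. FIESTRAS-JANEIRO, M. G., GARCÍA-JURADO, I., and PUERTO, J., *The Concept of Proper Solution in Linear Programming*, Journal of Optimization Theory and Applications, Vol. 106, pp. 511–525, 2000.
2. MYERSON, R. B., *Refinements of the Nash Equilibrium Concept*, International Journal of Game Theory, Vol. 7, pp. 73–80, 1978.
3. POTTERS, J., and TIJS, S., *The Nucleolus of a Matrix Game and Other Nucleoli*, Mathematics of Operations Research, Vol. 17, pp. 164–174, 1992.
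4. DRESHER, M., *Games of Strategy: Theory and Applications*, Prentice-Hall, Englewood Cliffs, New Jersey, 1961.
5. VAN DAMME, E., *Stability and Perfection of Nash Equilibria*, Springer Verlag, Berlin, Germany, 1991.
6. FIESTRAS-JANEIRO, G., BORM, P., and VAN MEGEN, F., *Protective and Prudent Behaviour in Games*, Journal of Economic Theory, Vol. 78, pp. 167–175, 1998.
7. BORM, P., ESTÉVEZ-FERNÁNDEZ, A., and FIESTRAS-JANEIRO, G., *Competitive Environments and Protective Behavior*, Games and Economic Behavior, Vol. 67, pp. 245–252, 2009.
8. KAMBHAMPATI, A., *Lexicographic Robustness and the Efficiency of Optimal Mechanisms*, Preprint, arXiv:2604.06105, 2026.
9. BLUME, L., BRANDENBURGER, A., and DEKEL, E., *Lexicographic Probabilities and Equilibrium Refinements*, Econometrica, Vol. 59, pp. 81–98, 1991.
10. KOHLBERG, E., *On the Nucleolus of a Characteristic Function Game*, SIAM Journal on Applied Mathematics, Vol. 20, pp. 62–66, 1971.
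11. DUBOIS, D., FARGIER, H., and PRADE, H., *Refinements of the Maximin Approach to Decision-Making in a Fuzzy Environment*, Fuzzy Sets and Systems, Vol. 81, pp. 103–122, 1996.
12. RADUNOVIĆ, B., and LE BOUDEC, J. Y., *A Unified Framework for Max-Min and Min-Max Fairness with Applications*, IEEE/ACM Transactions on Networking, Vol. 15, pp. 1073–1083, 2007.
13. DANTZIG, G. B., *A Proof of the Equivalence of the Programming Problem and the Game Problem*, Activity Analysis of Production and Allocation, Edited by T. C. Koopmans, Wiley, New York, NY, pp. 330–335, 1951.
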